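# Limits and Power Laws of the Constrained Path in Non-Homogeneous Deep Models

Claude

*Autonomous unpublished manuscript*

## Abstract

To understand which interpolating network is preferred by weak norm control, we study loss minimization under a diverging norm constraint (the "constrained path"). Nacson et al. (2019) related this path to margin maximization for sums of homogeneous sub-models with disjoint parameters. We treat every continuous semialgebraic model with unbounded margin, including ResNets and models with shared weights. For almost every scaling of the samples, we prove that the path converges at every scale to max-margin solutions, that its parameters follow rational power laws, and that sample weights affect neither the limit nor the power laws. For bias-free ReLU networks this covers almost every separable dataset. For ensembles, on every separable dataset, we prove the conjecture that all unnecessary shallow sub-models are discarded, and we show that those of degree at least two become exactly zero at a finite norm. For homogeneous models, we find how far the lexicographic ordering of margins generically persists.

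## 1 Introduction

An overparameterized network can fit its training set in many ways, and these fits can predict very differently on new data. Which one is learned depends on the inductive bias of training. Some of this bias comes from the optimization algorithm, and some from explicit norm control, even when that control is very weak.

We study the second source through two objects:

- The *constrained path*, which minimizes the loss in a ball of radius $\rho\to\infty$.
- The *margin path*, which maximizes the smallest margin in the same ball.

We first review what is known about them.

**Constrained path and margin maximization:** Weak regularization maximizes the margin in linear models (Rosset et al., 2004) and in homogeneous models (Wei et al., 2019). The closest work to ours is Nacson et al. (2019). They showed that for any model the margin *values* of the two paths differ by at most $\log N$, where $N$ is the number of samples. They also noted that this does not force the *parameters* to agree.

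Their Theorem 1 concerns a sum of sub-models with disjoint parameters $\theta_k$ and homogeneity degrees $\alpha_1<\dots<\alpha_K$. In unnormalized parameters, it states that

$$\theta_k=(w_k+o(1))\,\gamma^*(\rho)^{1/\alpha_k},\qquad w\in\arg\min\{\|w_1\|^2: f_n(w)\ge1\ \forall n\},\tag{1}$$

where $\gamma^*$ is the maximum margin. They conjectured that all unnecessary shallow sub-models are discarded. They left open models with shared variables, such as ResNets, and asked whether sample weights can influence the limit.

**Sample weights:** Byrd and Lipton (2019) observed that the effect of importance weights fades during training. Xu et al. (2021) proved that weights do not change the limiting margin value of weakly regularized homogeneous models. This leaves open which maximizer is selected. Multiplying the outputs by per-sample factors does change the margin problem (Kini et al., 2021; Lu et al., 2022).

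**Lexicographic margins:** Theorem 4 of Nacson et al. states that homogeneous models maximize the sorted margins lexicographically. Abernethy et al. (2024) proved such convergence when the set of outputs is stable, and for the two smallest margins in general. They also constructed a nonconvex set on which it fails.

**The optimization path:** A separate literature shows that gradient methods approach stationary points of margin problems. It covers homogeneous models (Lyu and Li, 2020; Ji and Telgarsky, 2020), quasi-homogeneous models (Kunin et al., 2023) and near-homogeneous models (Cai et al., 2025). Our results concern global minimizers, and we make no claim about gradient descent.

### Contributions

Theorem 1 assumes no form of homogeneity. For any continuous semialgebraic model with unbounded margin, and almost every scaling of the samples, it shows the following.

- The constrained path converges under semialgebraic normalizations of the parameters or predictions. The limit is the same for all sample weights, and for the exponential and logistic losses.
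- This limit lies in the limit of a refined margin path.
- Each layer norm follows a rational power law or vanishes faster than every power. This is the general form of eq. (1).

All three statements can fail at exceptional scalings (Example 1).

For ensembles, with no genericity assumption:

- We prove the discarding conjecture, with exact vanishing for degrees at least two and sharp rates below two (Theorem 2).
- We show that the exponents in eq. (1) can be wrong for the deeper sub-models (Example 2).

For homogeneous models:

- Lexicographic maximization generically holds through all the support vectors and one further margin (Corollary 1). It can fail at the next margin for an open set of scalings (Example 3).

## 2 Preliminaries and Basic Results

Let $f=(f_1,\dots,f_N):\mathbb R^d\to\mathbb R^N$ be continuous, and let $B_\rho=\{\theta:\|\theta\|\le\rho\}$. Given *scales* $a\in(0,\infty)^N$, sample $n$ has margin $a_nf_n(\theta)$.

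**Assumption 1.** The map $f$ and the norm are semialgebraic.

This covers ReLU networks with biases, skip connections, pooling and weight sharing, under the Euclidean norm or any $\ell_p$ norm with rational $p$. Fix any countable field $\mathbb F\subset\mathbb R$ containing the coefficients that define $f$ and the norm. We write "$\mathbb F$-semialgebraic" for objects defined with coefficients in $\mathbb F$.

### 2.1 The Margin Path

Define

$$\gamma^*(\rho,a)=\max_{\theta\in B_\rho}\min_n a_nf_n(\theta),\qquad \Theta_m(\rho,a)=\arg\max_{\theta\in B_\rho}\min_n a_nf_n(\theta).$$

**Assumption 2.** $\gamma^*(\rho,a)\to\infty$ as $\rho\to\infty$.

This condition does not depend on $a$. Both assumptions are in force unless stated otherwise.

Let $S(\rho,a)$ be the set of *support vectors*: the samples whose margin equals $\gamma^*(\rho,a)$ at every point of $\Theta_m(\rho,a)$. The *refined margin path* is

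$$\Theta_m^+(\rho,a)=\arg\max_{\theta\in\Theta_m(\rho,a)}\ \min_{n\notin S(\rho,a)}a_nf_n(\theta).$$

If every sample is a support vector, we set $\Theta_m^+=\Theta_m$.

### 2.2 The Constrained Path

A family of losses $\ell=(\ell_1,\dots,\ell_N)$ is *admissible* if

$$\ell_n(u)=\int_u^\infty e^{-v}\omega_n(v)\,dv,$$

where each $\omega_n$ is positive, continuous, nondecreasing and bounded. Examples are $c_ne^{-u}$ and $c_n\log(1+e^{-u})$, with any weights $c_n>0$. The constrained path is

$$\Theta_c^\ell(\rho,a)=\arg\min_{\theta\in B_\rho}\sum_n\ell_n(a_nf_n(\theta)).$$

We write $\Theta_c^{\exp}$ when all $\ell_n(u)=e^{-u}$. Given $\ell$, fix $C\ge1$ such that $1/C\le\omega_n\le C$ on $[0,\infty)$. The next bound adapts Lemma 3 of Nacson et al. and does not use Assumption 1.

**Lemma 1.** If $\gamma^*=\gamma^*(\rho,a)>\log(NC^2)$, then every $\theta\in\Theta_c^\ell(\rho,a)$ satisfies $\min_na_nf_n(\theta)\ge\gamma^*-\log(NC^2)$.

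*Proof.* Comparison with a point of $\Theta_m$ bounds the loss of $\theta$ by $NCe^{-\gamma^*}<1/C$. Since $\ell_n(0)\ge1/C$, all margins are positive. Now use $\ell_n(u)\ge e^{-u}/C$ for $u\ge0$. ∎

### 2.3 Generic Scales

A set is *definable* if it is described by a first-order formula over $\mathbb R$ using $+,\times,<$, $\exp$ and real constants. It is *$\mathbb F$-definable* if the constants lie in $\mathbb F$. We use three standard facts (Wilkie, 1996; van den Dries, 1998; Bochnak et al., 1998).

- **(F1)** If $D\subset\mathbb R^m$ is nonempty and definable, its boundary has dimension less than $m$, and $\dim(\overline D\setminus D)<\dim D$. Definable sets of dimension less than $m$ are Lebesgue null.
- **(F2)** The germs at $+\infty$ of definable functions form a field. Each has an eventually constant sign and a limit in $[-\infty,\infty]$.
- **(F3)** The $\mathbb F$-semialgebraic sets are closed under first-order definitions and decompose into finitely many $\mathbb F$-semialgebraic $C^1$ cells. A semialgebraic function of $\rho$ is eventually zero or equals $(w+o(1))\rho^q$, with $w\ne0$ and $q\in\mathbb Q$.

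Ji and Telgarsky (2020) used such tools to study implicit bias. Their use to obtain regularity for generic parameters is established in optimization (Bolte et al., 2011).

By (F3) and Assumption 2, there are $c_0,q_0>0$ such that

$$\gamma^*(\rho,b)\ge c_0\rho^{q_0}\tag{2}$$

for all large $\rho$ and all $b$ in a neighborhood of $a$. We refer to such a range of $(\rho,b)$ as *near $(\infty,a)$*.

**Definition 1 (Power law).** A quantity is *negligible* if it is $O(\rho^{-k})$ for every $k$. It *obeys a power law* if it is negligible or equals $(w+o(1))\rho^q$, with $w\neq0$ and $q\in\mathbb Q$. Two quantities obey the *same* power law if both are negligible or they share $(w,q)$.

**Definition 2 (Generic scales).** The vector $a$ is *generic* if every $\mathbb F$-definable property of $(\rho,b)$ that holds along some sequence $(\rho_i,b_i)\to(\infty,a)$ holds near $(\infty,a)$.

**Lemma 2.** Almost every $a$ is generic. For generic $a$:

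1. The coordinates of $a$ are algebraically independent over $\mathbb F$.
2. Any $\mathbb F$-definable family $A(\rho,b)$ of nonempty compact subsets of a fixed ball converges in Hausdorff distance as $(\rho,b)\to(\infty,a)$.
3. If $G$ is $\mathbb F$-definable, $G(\rho,a)$ obeys a power law, and $b(\rho)\to a$, then $G(\rho,b(\rho))$ obeys the same power law.

*Proof.* See Appendix A. ∎

**Remark 1 (Scales and data).** A bias-free ReLU network satisfies $F(\theta,tx)=tF(\theta,x)$ for $t>0$, whatever its skip connections or shared weights. Write the inputs as $x_n=a_nu_n$ with unit vectors $u_n$, and put $f_n=y_nF(\cdot,u_n)$ for labels $y_n=\pm1$. Then for every choice of directions and labels, almost every choice of input lengths is generic. The exceptions are described by countably many formulas with the $u_n$ as parameters, so by Fubini's theorem they form a null set of datasets.

For networks with biases, the $a_n$ are per-sample output multipliers. They can be drawn at random arbitrarily close to $1$.

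## 3 Non-Homogeneous Models

### 3.1 The Constrained Path Converges to the Margin Path at Every Scale

Different layers may grow at different rates, so the direction $\theta/\rho$ can lose information that matters for prediction. We therefore allow any *normalization*, meaning a bounded, continuous, $\mathbb F$-semialgebraic map $\Phi(\rho,\theta)\in\mathbb R^p$ on $\{\rho\ge1,\ \theta\in B_\rho\}$.

One example is $\theta/\rho$. Another is $v/(1+\|v\|)$, where $v$ is a layer or a test prediction divided by a rational power of $\rho$. The coefficients of any countable list of such maps can be included in $\mathbb F$.

Our first step shows that a change of loss or weights is reproduced exactly by a vanishing change of scales. The proof is a single-crossing argument, in the spirit of Milgrom and Shannon (1994).

**Lemma 3.** Fix $a$ and an admissible $\ell$. For all large $\rho$ and every $\theta\in\Theta_c^\ell(\rho,a)$, there is $b$ such that

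$$\Theta_c^{\exp}(\rho,b)=\{\theta'\in B_\rho:f(\theta')=f(\theta)\}\subseteq\Theta_c^\ell(\rho,a).$$

Moreover, $b=a+O(1/\gamma^*(\rho,a))$, uniformly in $\theta$.

*Proof.* Let $m_n=a_nf_n(\theta)$. By Lemma 1, $m_n\ge\gamma^*-O(1)>1$. The function $\delta\mapsto2C(1+\delta)e^{-\delta m_n}$ exceeds $\omega_n(m_n)$ at zero and is at most $2Ce^{-\delta(m_n-1)}$. It therefore equals $\omega_n(m_n)$ at some

$$0<\delta_n\le\frac{\log(2C^2)}{m_n-1}.$$

Put $b_n=a_n(1+\delta_n)$ and $\Delta_n(t)=2Ce^{-b_nt}-\ell_n(a_nt)$. Then

$$\Delta_n'(t)=a_ne^{-a_nt}\left[\omega_n(a_nt)-2C(1+\delta_n)e^{-\delta_na_nt}\right].$$

The bracket is strictly increasing and vanishes at $t=f_n(\theta)$. This point is thus the unique global minimizer of $\Delta_n$. Now

$$2C\sum_ne^{-b_nf_n(\theta')}=\sum_n\ell_n(a_nf_n(\theta'))+\sum_n\Delta_n(f_n(\theta')).$$

Both sums on the right are minimized over $B_\rho$ at $\theta$. The second is minimized only when $f(\theta')=f(\theta)$. ∎

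For generic scales, a second vanishing change reaches the margin path.

**Lemma 4.** Let $a$ be generic, $\rho_i\to\infty$ and $\theta_i\in\Theta_c^{\exp}(\rho_i,a)$. There are $b_i\to a$ and $\theta_i^+\in\Theta_m^+(\rho_i,b_i)$ such that $\|\theta_i-\theta_i^+\|$ is negligible. Also, $\Phi(\rho_i,\theta_i)-\Phi(\rho_i,\theta_i^+)\to0$ for every normalization $\Phi$.

*Proof.* See Appendix B. ∎

Since the loss contains exponentials, the path could involve logarithms or irrational powers of $\rho$. A dimension count excludes them from the leading terms.

**Lemma 5.** Let $a$ be generic. For large $\rho$, all points of $\Theta_c^{\exp}(\rho,a)$ have the same output vector $z(\rho)=f(\theta)$. If $g$ is $\mathbb F$-semialgebraic and $g(\rho,z(\rho))=O(\rho^k)$ for some $k$, then $g(\rho,z(\rho))$ obeys a power law.

*Proof.* See Appendix C. ∎

These lemmas give our main result.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For every generic $a$, and hence for almost every $a$, the following hold simultaneously for all admissible losses $\ell$.

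**(a)** For every normalization $\Phi$, the set $\Phi(\rho,\Theta_c^\ell(\rho,a))$ converges in Hausdorff distance to a nonempty compact set $\Lambda_\Phi$ that does not depend on $\ell$.

**(b)** The set $\Phi(\rho,\Theta_m^+(\rho,a))$ also converges, and its limit contains $\Lambda_\Phi$.

**(c)** For every continuous $\mathbb F$-semialgebraic $\varphi:\mathbb R^d\to\mathbb R$, the maximum of $\varphi$ over $\Theta_c^\ell(\rho,a)$ obeys a power law that does not depend on $\ell$. There is also a selection $\theta(\rho)\in\Theta_c^\ell(\rho,a)$ whose coordinates obey power laws that do not depend on $\ell$.

*Proof.* (a) By Lemma 2(2), $\Phi(\rho,\Theta_c^{\exp}(\rho,b))$ has a limit $\Lambda_\Phi$ as $(\rho,b)\to(\infty,a)$. By Lemma 3, $\Theta_c^\ell(\rho,a)$ is a union of sets $\Theta_c^{\exp}(\rho,b)$, with $b\to a$ uniformly. Its image therefore has the same limit.

(b) By Lemma 2(2), $\Phi(\rho,\Theta_m^+(\rho,b))$ converges as $(\rho,b)\to(\infty,a)$. Lemma 4 places every point of $\Lambda_\Phi$ in that limit.

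(c) Let $G(\rho,b)$ be the maximum of $\varphi$ over $\Theta_c^{\exp}(\rho,b)$. For large $\rho$ we have $G(\rho,a)=g(\rho,z(\rho))$, where

$$g(\rho,z)=\max\{\varphi(\theta):\theta\in B_\rho,\ f(\theta)=z\}.$$

By (F3), $g$ is $\mathbb F$-semialgebraic and $\max_{B_\rho}|\varphi|$ grows at most polynomially. So $G(\rho,a)$ obeys a power law, by Lemma 5. Apply Lemma 3 to a maximizer of $\varphi$ over $\Theta_c^\ell(\rho,a)$. It shows that this maximum equals $G(\rho,b(\rho))$ for some $b(\rho)\to a$. Lemma 2(3) gives the first claim.

For the selection, repeat the argument with $G(\rho,b)$ equal to a coordinate of the greatest point of $\Theta_c^{\exp}(\rho,b)$ in dictionary order. For $b=a$, that point is an $\mathbb F$-semialgebraic function of $(\rho,z(\rho))$. For $b=b(\rho)$, it lies in $\Theta_c^\ell(\rho,a)$. ∎

**Implications of Theorem 1:** The margin $\gamma^*$ is asymptotic to a positive rational power of $\rho$, up to a constant. So (c) gives a selection in which every non-negligible coordinate satisfies

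$$\theta_i(\rho)=(w_i+o(1))\,\gamma^*(\rho,a)^{q_i},\qquad w_i\ne0,\quad q_i\in\mathbb Q.$$

This extends the form of eq. (1) to ResNets and all other semialgebraic architectures.

Part (b) lets us read off asymptotics from the margin problem. For instance, if a layer has norm $(w+o(1))\rho^q$ uniformly on the margin path, it has the same asymptotics on the constrained path. This holds even if the layer is much smaller than the others.

Part (a) answers the question about sample weights. For generic scales they cannot even break ties between max-margin solutions. Its proof uses only Lemmas 1–3, so it remains valid for continuous $\mathbb F$-definable models with unbounded margin. These may contain sigmoids or softmax attention.

**Example 1: exceptional scales.** Take $a=(1,1)$, $\theta\in\mathbb R$, and

$$f_1=\max(\theta-\tfrac12,-\theta),\qquad f_2=\max(2\theta,-\theta).$$

For large $\rho$ only $\theta=\pm\rho$ can be optimal, and the margin path is $-\rho$. With exponential losses weighted by $(1,c)$, the loss is $(1+c)e^{-\rho}$ at $-\rho$ and $(\sqrt e+o(1))e^{-\rho}$ at $\rho$. The constrained path is therefore $\rho$ for $c=1$ and $-\rho$ for $c=1/2$. Both (a) and (b) fail.

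For (c), take $f=(\theta_1,\theta_1+\theta_2)$ with $a=(1,1)$, the Euclidean norm and the exponential loss. Stationarity on the sphere gives $\theta_1=\theta_2(1+e^{\theta_2})>0$, so $\theta_2\sim\log\rho$.

### 3.2 Sum of Positively Homogeneous Functions

For ensembles we can be more explicit. In this subsection the norm is Euclidean, and we need neither Assumption 1 nor genericity. Absorb the scales into $f$, and let

$$f_n(\theta)=\sum_{k=1}^Kf_n^{(k)}(\theta_k),$$

where $f_n^{(k)}$ is continuous and $\alpha_k$-positively homogeneous, with $0<\alpha_1<\dots<\alpha_K$.

Assume that the ensemble can separate the data. Let $j$ be the largest index for which sub-models $j,\dots,K$ can do so by themselves. Sub-models $1,\dots,j-1$ are then the unnecessary shallow ones. Define

$$\mathcal C=\{w:\ w_k=0\ \forall k<j,\ \ f_n(w)\ge1\ \forall n\},\qquad V=\inf_{w\in\mathcal C}\|w_j\|,$$

and let $\mathcal W_j=\{w\in\mathcal C:\|w_j\|=V\}$.

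**Theorem 2.** Let $\theta(\rho)$ be any selection from the margin path, or from the constrained path of an admissible loss. Put $w_k(\rho)=\theta_k(\rho)/\gamma^*(\rho)^{1/\alpha_k}$. Then $V>0$, $\gamma^*(\rho)\sim(\rho/V)^{\alpha_j}$, and the following hold.

**(a)** We have $w_k(\rho)\to0$ for $k<j$, and $\|w_j(\rho)\|\to V$. Every limit point of $w(\rho)$ lies in $\mathcal W_j$. If $j=K$, then $\operatorname{dist}(w(\rho),\mathcal W_K)\to0$.

**(b)** Let $k<j$. If $\alpha_k\ge2$, then $\theta_k(\rho)=0$ for all large $\rho$. If $\alpha_k<2$, then

$$\|\theta_k(\rho)\|=O\!\left(\rho^{(2-\alpha_j)/(2-\alpha_k)}\right).$$

**(c)** If $j<K$ and $\alpha_j\ge2$, every limit point of $w(\rho)$ minimizes $\|w_{j+1}\|$ over $\mathcal W_j$.

*Proof.* See Appendix D. ∎

**Implications of Theorem 2:** When the shallowest sub-model is unnecessary, eq. (1) allows every feasible $w$ with $w_1=0$. Part (a) identifies the norm that is actually minimized and proves the conjecture of Nacson et al.

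Part (b) goes further. Consider bias-free ReLU networks of distinct depths, each at least two, and suppose the deepest separates the data. Beyond a finite radius, the constrained path of their ensemble is exactly that of the deepest network alone.

The threshold and the rate in (b) are sharp. For $N=1$ and $f=|\theta_1|^{\alpha_1}+|\theta_2|^{\alpha_2}$ with $\alpha_1<2$, a small nonzero $\theta_1$ is better than $\theta_1=0$. Stationarity gives $\alpha_1|\theta_1|^{\alpha_1-2}=\alpha_2|\theta_2|^{\alpha_2-2}$, which attains the rate.

We use limit points in (a) because the deeper blocks of $w(\rho)$ can diverge.

**Example 2: exponents that differ from eq. (1).** Let $\theta_1=t$ and $\theta_2=(u,v)$, with

$$f_1=t-u^2,\qquad f_2=t+uv,$$

and take any scales $a_1>a_2$. The degrees are $1$ and $2$. On both paths,

$$|u|\asymp(\gamma^*)^{1/4},\qquad |v|\asymp(\gamma^*)^{3/4}$$

(Appendix E). Thus $\theta_2/(\gamma^*)^{1/2}$ diverges, and eq. (1) needs an additional boundedness hypothesis. Theorem 1 applies to this model as it stands.

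## 4 Homogeneous Models

Let $f$ be positively homogeneous. Following Nacson et al., put $\Theta_{m,0}^*=B_1$, and let $\Theta_{m,k}^*$ be the set of maximizers of the $k$-th smallest margin over $\Theta_{m,k-1}^*$. Write $S=S(1,a)$.

**Corollary 1.** Under Assumptions 1 and 2, for generic $a$, the set $\Theta_c^\ell(\rho,a)/\rho$ converges to a subset of $\Theta_{m,k}^*$, where $k=\min(|S|+1,N)$. This subset does not depend on $\ell$.

*Proof.* On $\Theta_m(1,a)$ the $|S|$ smallest margins are constant, and the next is $\min_{n\notin S}a_nf_n$. Hence $\Theta_{m,k}^*=\Theta_m^+(\rho,a)/\rho$. Apply Theorem 1 with $\Phi=\theta/\rho$. ∎

The index $|S|+1$ cannot be increased.

**Example 3: failure at the next margin.** On Euclidean $\mathbb R^3$, let

$$f_1=\|\theta\|^2-\theta_2^2,\qquad f_2=2\|\theta\|^2+\theta_1\theta_2,\qquad f_3=4\|\theta\|^2+\theta_3^2,$$

and take any $a\in[0.95,1.05]^3$. For $\theta\ne0$ we have $a_1f_1<a_2f_2<a_3f_3$. Hence $S=\{1\}$, and both $\Theta^*_{m,1}$ and $\Theta^*_{m,2}$ are the unit circle in the plane $\theta_2=0$. The lexicographic solutions are $(0,0,\pm1)$.

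However, $\Theta_c^{\exp}(\rho,a)/\rho$ converges to $\{(\pm1,0,0)\}$ (Appendix E). These points *minimize* the third margin on the circle. Near them, a tiny trade between the first two margins saves more loss than the entire third term.

This example contradicts Theorem 4 of Nacson et al. as stated. The proof there takes $\exp(\rho_i^\alpha\epsilon_i)$ to be large when only $\epsilon_i>0$ is known. Failure on a general nonconvex set is due to Abernethy et al. (2024, Theorem 6), and our quadratic trade resembles their example of an unstable convex set. Example 3 shows that generic scales do not remove the failure.

## 5 Summary

For semialgebraic models and generic scales, the constrained path converges at every scale to refined max-margin solutions. It follows rational power laws, and its leading behavior does not depend on the sample weights or on the admissible loss. For ensembles, every unnecessary shallow sub-model is discarded, and those of degree at least two vanish exactly. For homogeneous models, the generic lexicographic guarantee extends one margin past the support vectors and no further.

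Two questions remain open. We do not compute the exponents for general architectures. We also do not know for which networks with biases generic inputs can replace generic scales.

# Appendix

## A Proof of Lemma 2

There are countably many $\mathbb F$-definable sets $E\subset\mathbb R\times\mathbb R^N$. Fix one, and let $D$ be the boundary of

$$E'=\{(t,b):t>0,\ (1/t,b)\in E\}$$

within the half-space $t>0$. By (F1), $\dim D\le N$.

Suppose $a$ violates Definition 2 for $E$. Then every set $(0,t_0)\times U$, with $U$ a ball around $a$, meets both $E'$ and its complement. Being connected, it meets $D$. Thus $(0,a)\in\overline D\setminus D$, a set of dimension less than $N$. So these $a$ form a null set, and so does their union over all $E$.

Now let $a$ be generic.

1. A polynomial over $\mathbb F$ that vanishes at $a$ vanishes near $a$, by Definition 2. It is therefore zero.

2. For a rational point $y$, the bounded function $\operatorname{dist}(y,A(\rho,b))$ has a limit. Otherwise some rational $r$ lies strictly between its lower and upper limits, and the property "$\operatorname{dist}<r$" violates Definition 2. These functions are 1-Lipschitz in $y$, so they converge uniformly on the fixed ball. Hence the family is Cauchy in Hausdorff distance, and it converges.

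3. Apply Definition 2 to the properties $r\rho^q<G(\rho,b)<r'\rho^q$, for rational $r<w<r'$. In the negligible case, use the properties $|G(\rho,b)|\le\rho^{-k}$. ∎

## B Proof of Lemma 4

All quantities below are taken along the sequence $\rho_i$, for large $i$, and we omit the index. We begin with a stability statement of Łojasiewicz type.

**Lemma 6.** Let $D(\rho,b)$ be an $\mathbb F$-semialgebraic family of compact sets. Let $g,h\ge0$ be $\mathbb F$-semialgebraic functions of $(\rho,b,\xi)$, continuous in $\xi\in D(\rho,b)$, such that $h=0$ implies $g=0$. Along any sequence with $(\rho,b)\to(\infty,a)$ and $\xi\in D(\rho,b)$, if $h$ is negligible then so is $g$.

*Proof.* Fix an integer $k$. By compactness, the function

$$\rho\mapsto\min\left(\{1\}\cup\{h(\rho,a,\xi):\xi\in D(\rho,a),\ g(\rho,a,\xi)\ge\rho^{-k}\}\right)$$

is positive. It is semialgebraic, so by (F3) it eventually exceeds $\rho^{-k'}$ for some integer $k'$. Thus the property

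$$\forall\xi\in D(\rho,b):\quad h<\rho^{-k'}\ \Longrightarrow\ g<\rho^{-k}$$

holds for $b=a$ and large $\rho$. By genericity, it holds near $(\infty,a)$. ∎

Take $D=B_\rho\times B_\rho$ and $h=\|\theta-\theta'\|$. This shows that a negligible change of $\theta$ changes $f$ and every normalization negligibly. So the last claim of Lemma 4 follows from the first.

For $T\subseteq[N]$, write $L_T(\theta)=\sum_{n\in T}e^{-a_nf_n(\theta)}$. We will use the next lemma at two levels of the margin ordering.

**Lemma 7.** Let $T\ne\emptyset$. Let $\Omega(\rho,b)\subseteq B_\rho$ be an $\mathbb F$-semialgebraic family of nonempty compact sets that, near $(\infty,a)$, does not depend on $b_T$. Let $\Gamma(\rho,b)$ and $M(\rho,b)$ be the maximum and the set of maximizers of $\min_{n\in T}b_nf_n$ over $\Omega(\rho,b)$. Assume $\Gamma\ge\gamma^*$.

Suppose that $(\rho,b)\to(\infty,a)$ with $b_T=a_T$, and that $\theta\in\Omega(\rho,b)$ satisfies

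$$L_T(\theta)\le(1+\varepsilon)\min_{\Omega(\rho,b)}L_T$$

with $\varepsilon$ negligible. Fix $\tau\in\{1,2\}$, and for $n\in T$ define

$$s=\min_{k\in T}a_kf_k(\theta),\qquad \hat m_n=\min\{a_nf_n(\theta),\,s+\tau\sqrt s\},\qquad \beta_n=\frac{a_ns}{\hat m_n}.$$

Put $\beta_n=b_n$ for $n\notin T$. Then $s\to\infty$ and $\beta\to a$. Moreover, $\Gamma(\rho,\beta)-s\ge0$ and $\operatorname{dist}(\theta,M(\rho,\beta))$ are negligible.

*Proof.* We have $e^{-s}\le L_T(\theta)\le(1+\varepsilon)Ne^{-\Gamma(\rho,b)}$. By eq. (2), $s\ge c_0\rho^{q_0}-O(1)$. Hence $e^{-\sqrt s}$ is negligible, $\beta\to a$, and $\Omega(\rho,\beta)=\Omega(\rho,b)$.

By construction, $\min_{n\in T}\beta_nf_n(\theta)=s$. So $\delta=\Gamma(\rho,\beta)-s\ge0$. For $\theta'\in M(\rho,\beta)$ and $n\in T$,

$$a_nf_n(\theta')\ge\hat m_n(1+\delta/s)\ge\hat m_n+\delta.$$

Consequently,

$$L_T(\theta')\le e^{-\delta}\left(L_T(\theta)+Ne^{-s-\sqrt s}\right)\le e^{-\delta}\left(1+Ne^{-\sqrt s}\right)L_T(\theta).$$

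Near-optimality of $\theta$ gives $e^\delta\le(1+\varepsilon)(1+Ne^{-\sqrt s})$, so $\delta$ is negligible. Finally, apply Lemma 6 along $(\rho,\beta)$, with $D=\Omega$, $h=\Gamma-\min_{n\in T}b_nf_n$ and $g=\operatorname{dist}(\cdot,M)$. ∎

We now prove Lemma 4. There are finitely many subsets of $[N]$, so by genericity $S(\rho,b)$ equals a fixed set $S$ near $(\infty,a)$.

**Step 1: reaching the margin path.** Apply Lemma 7 to $\theta\in\Theta_c^{\exp}(\rho,a)$, with $T=[N]$, $\Omega=B_\rho$ and $\tau=1$. Then $\theta$ is negligibly close to $\Theta_m(\rho,\beta)$, and $\gamma^*(\rho,\beta)=s+o(1)$. For $n\in S$ this gives $\beta_nf_n(\theta)=s+o(1)$, and hence

$$a_nf_n(\theta)=\hat m_n+o(1)<s+2\sqrt s.$$

Apply the lemma again with $\tau=2$, and from now on let $\beta$ denote the resulting scales. No margin in $S$ is truncated this time. Therefore

$$\beta_nf_n(\theta)=s\le\gamma^*(\rho,\beta)\qquad(n\in S).\tag{3}$$

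Also, $\theta$ is negligibly close to some $\theta'\in\Theta_m(\rho,\beta)$. If $S=[N]$, we are done. Otherwise put $T=[N]\setminus S$.

**Step 2: near $(\infty,a)$, $\gamma^*$ does not depend on $b_T$.** Work in a box on which $S(\rho,b)=S$ and $\gamma^*>0$. Let $n\in T$. Some max-margin solution has $b_nf_n>\gamma^*$, so a small decrease of $b_n$ does not lower $\gamma^*$. It cannot raise $\gamma^*$ either, because any point with positive margin has $f_n>0$.

Thus $\gamma^*$, as a function of $b_n$, is continuous and is constant on a left neighborhood of each point. It is therefore constant.

**Step 3: reaching the refined path.** Define

$$\Omega(\rho,b)=\{\xi\in B_\rho:\ b_nf_n(\xi)\ge\gamma^*(\rho,b)\ \forall n\in S\}.$$

By Step 2, this family does not depend on $b_T$ near $(\infty,a)$. It contains $\Theta_m(\rho,b)$, so $\Gamma\ge\gamma^*$. It follows that $M\subseteq\Theta_m$, and hence $M=\Theta_m^+$.

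By eq. (3), every $\xi\in\Omega(\rho,\beta)$ satisfies $L_S(\xi)\le L_S(\theta)$. Since $\theta$ minimizes $L_S+L_T$ over $B_\rho$, we obtain $L_T(\theta)\le L_T(\xi)$. As $f(\theta')-f(\theta)$ is negligible,

$$L_T(\theta')\le(1+\varepsilon)\min_{\Omega(\rho,\beta)}L_T$$

for a negligible $\varepsilon$.

Apply Lemma 7 to $\theta'$ with $b=(\beta_S,a_T)$, for which $\Omega(\rho,b)=\Omega(\rho,\beta)$. It gives $\beta'\to a$ such that $\theta'$, and hence $\theta$, is negligibly close to $\Theta_m^+(\rho,\beta')$. ∎

## C Proof of Lemma 5

By Lemma 3, the property "$f$ is constant on $\Theta_c^{\exp}(\rho,b)$" holds along a sequence tending to $(\infty,a)$. By genericity, it holds at $(\rho,a)$ for all large $\rho$. So $z(\rho)$ is well defined and definable.

By Lemma 1, eq. (2) and (F3), each $z_n$ eventually lies between two positive powers of $\rho$. Put $\eta_n=a_ne^{-a_nz_n}$. We work in the field of germs from (F2). Let $\mathbb E$ be the subfield of germs that are algebraic over $\mathbb F(\rho,z,\eta)$. It is closed under rational powers of positive elements.

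The germ $\bar g=g(\rho,z(\rho))$ belongs to $\mathbb E$. To see this, describe the graph of $g$ by sign conditions on finitely many polynomials $P(\rho,z,t)$ over $\mathbb F$. Each fiber of the graph is a single point. So one of these polynomials vanishes at $t=g(\rho,z)$ without vanishing identically in $t$. By (F2), the same polynomial works for all large $\rho$.

**Step 1: $\mathbb E$ has transcendence degree at most $N+1$ over $\mathbb F$.** Decompose $\{(\rho,f(\theta)):\theta\in B_\rho\}$ into $\mathbb F$-semialgebraic $C^1$ cells $Y$, with $\rho$ as the first coordinate. Their nonempty fibers $Y_\rho\subset\mathbb R^N$ are $C^1$ manifolds.

Let $Z$ consist of all triples $(\rho,y,\xi)$ such that, for one of these cells, $y\in Y_\rho$ and $\xi$ is normal to $Y_\rho$ at $y$. This set is $\mathbb F$-semialgebraic. Each normal bundle has dimension $N$, so $\dim Z\le N+1$.

The vector $z(\rho)$ minimizes $\sum_ne^{-a_ny_n}$ on the fiber that contains it. Hence $(\rho,z,\eta)\in Z$. The projection of $Z$ onto any $N+2$ coordinates has empty interior, so it lies in the zero set of a nonzero polynomial over $\mathbb F$. Thus any $N+2$ of the generators $\rho,z_n,\eta_n$ are algebraically dependent.

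**Step 2: a test for algebraic independence.** Call a family of positive germs $v_j$ *separated* if no nontrivial integer monomial in them has a finite nonzero limit. Suppose the $v_j$ are separated, and suppose germs $u_i$ have finite limits that are algebraically independent over $\mathbb F$. Then the $u_i$ and $v_j$ together are algebraically independent over $\mathbb F$.

Indeed, consider a nonzero polynomial $\sum_kP_k(u)v^k$. Each nonzero $P_k$ has a finite nonzero limit along $u$. By (F2), one of the monomials $v^k$ that occur dominates all the others. The sum is therefore nonzero. This is the argument behind the inequality of Abhyankar (1956).

**Step 3: counting.** Assume that $\bar g$ is not negligible. By (F2), it has a constant nonzero sign, and $\log|\bar g|=O(\log\rho)$. Choose a maximal separated subfamily $v_0=\rho,v_1,\dots,v_e$ of $\rho,z_1,\dots,z_N,|\bar g|$. By maximality,

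$$z_n=(C_n+o(1))\mu_n,\qquad C_n>0,$$

where $\mu_n$ is a monomial in the $v_j$ with rational exponents. The germ $|\bar g|$ has the same form. It therefore suffices to prove $e=0$.

Group the indices $n$ according to the monomial $\mu_n$. Within each group, choose indices whose numbers $a_nC_n$ form a $\mathbb Q$-basis for the span of that group's numbers $a_nC_n$. Let $I$ be the set of all chosen indices, and let $r=|I|$.

Every $a_n=(a_nC_n)/C_n$ lies in the field generated over $\mathbb F$ by $C_1,\dots,C_N$ and the $r$ numbers $a_iC_i$, $i\in I$. By Lemma 2(1), at least $N-r$ of the $C_n$ are algebraically independent over $\mathbb F$. They are limits of the germs $z_n/\mu_n\in\mathbb E$.

Next, the family consisting of $v_0,\dots,v_e$ and $(\eta_i)_{i\in I}$ is separated. It suffices to check a monomial that involves some $\eta_i$. Its logarithm is

$$-\sum_{i\in I}k_ia_iz_i+O(\log\rho),$$

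with the integers $k_i$ not all zero. Distinct monomials $\mu_i$ have ratios tending to $0$ or $\infty$. Let $\mu$ be the largest one that has a nonzero $k_i$. The sum is then $(c+o(1))\mu$, where

$$c=\sum_{i\in I:\ \mu_i=\mu}k_ia_iC_i\neq0$$

by the choice of $I$. Since $\mu$ exceeds a positive power of $\rho$, the logarithm diverges, as required.

Step 2 now gives $(N-r)+(e+1)+r$ algebraically independent elements of $\mathbb E$. Step 1 forces $e=0$. ∎

## D Proof of Theorem 2

Write $\gamma(\theta)=\min_nf_n(\theta)$. We use the rescaling of Nacson et al.,

$$D_s\theta=(s^{1/\alpha_k}\theta_k)_{k},\qquad f(D_s\theta)=sf(\theta).$$

Choose $H>0$ such that $|f_n^{(k)}(\theta_k)|\le H\|\theta_k\|^{\alpha_k}$ for all $n,k$. Let $P\theta$ be obtained from $\theta$ by setting the blocks $k<j$ to zero.

The sub-models beyond $j$ cannot separate the data. So for each $w\in\mathcal C$, their total output is nonpositive on some sample. This gives $H\|w_j\|^{\alpha_j}\ge1$, and hence $V>0$.

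If $\gamma(P\theta)>0$, then $D_{1/\gamma(P\theta)}P\theta\in\mathcal C$. Therefore, for all $\theta$,

$$\gamma(P\theta)\le(\|\theta_j\|/V)^{\alpha_j},\qquad |\gamma(\theta)-\gamma(P\theta)|\le H\sum_{k<j}\|\theta_k\|^{\alpha_k}.\tag{4}$$

On $B_\rho$ the last sum is $o(\rho^{\alpha_j})$, so $\gamma^*\le(1+o(1))(\rho/V)^{\alpha_j}$. Conversely, for $w\in\mathcal C$, the point $D_sw$ has margin at least $s$ and norm $(1+o(1))s^{1/\alpha_j}\|w_j\|$. Taking the infimum over $w$ proves $\gamma^*\sim(\rho/V)^{\alpha_j}$.

**(a)** On either path, $\gamma(\theta)\ge\gamma^*-O(1)$ by Lemma 1. Eq. (4) then forces $\|\theta_j\|\sim\rho$, which means $\|w_j(\rho)\|\to V$. For $k<j$,

$$\|w_k(\rho)\|\le\rho/(\gamma^*)^{1/\alpha_k}\to0.$$

Also $f_n(w(\rho))\ge1-o(1)$. By continuity, every limit point lies in $\mathcal W_j$. If $j=K$, then $w(\rho)$ is bounded, which gives the last claim.

**(b)** We compare an output of order $r^{\alpha_k}$ with a norm cost of order $r^2$. This comparison is familiar from the study of weight decay near the origin (e.g., Ziyin et al., 2022).

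Suppose $k<j$ and $r=\|\theta_k\|>0$. By (a), $r<\rho$ for large $\rho$. Let $\theta'$ be $\theta$ with block $k$ set to zero. For large $\rho$,

$$f_n(\theta')\ge f_n(\theta)-Hr^{\alpha_k}\ge\gamma^*/2.$$

Put $t=(1-r^2/\rho^2)^{-\alpha_1/2}$, so that $t\ge1+\alpha_1r^2/(2\rho^2)$. Then $\|D_t\theta'\|^2\le t^{2/\alpha_1}(\rho^2-r^2)=\rho^2$, and for every $n$,

$$f_n(D_t\theta')\ge f_n(\theta)-Hr^{\alpha_k}+\frac{\alpha_1\gamma^*r^2}{4\rho^2}.$$

On neither path can all outputs be strictly increased within $B_\rho$. Hence

$$r^{2-\alpha_k}\le\frac{4H\rho^2}{\alpha_1\gamma^*}=O(\rho^{2-\alpha_j}).$$

For $\alpha_k<2$, this is the stated rate. For $\alpha_k\ge2$, the left side is at least $\rho^{2-\alpha_k}$. This is impossible for large $\rho$, because $\alpha_k<\alpha_j$.

**(c)** If $\alpha_j\ge2$, then (b) shows that the blocks $k<j$ stay bounded. Eq. (4) and $2/\alpha_j\le1$ give

$$\|\theta_j\|^2\ge V^2(\gamma^*)^{2/\alpha_j}-O(1).$$

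Take $w^*\in\mathcal W_j$. The point $D_{\gamma^*+1}w^*$ has margin greater than $\gamma^*$, so it lies outside $B_\rho$. Therefore

$$\rho^2\le V^2(\gamma^*)^{2/\alpha_j}+\left(\|w^*_{j+1}\|^2+o(1)\right)(\gamma^*)^{2/\alpha_{j+1}}.$$

Since $\|\theta_{j+1}\|^2\le\rho^2-\|\theta_j\|^2$, we conclude that $\limsup\|w_{j+1}(\rho)\|\le\|w^*_{j+1}\|$. Together with (a), this proves (c). ∎

## E Calculations for the Examples

### E.1 Example 2

Put $p=1/a_1$ and $\delta=1/a_2-1/a_1>0$. The point

$$u=s^{1/4},\qquad v=\delta s^{3/4},\qquad t=ps+s^{1/2}$$

has margin $s$ and squared norm $p^2s^2+O(s^{3/2})$. Taking $s=\gamma^*+1$ gives $\rho^2\le p^2(\gamma^*)^2+O((\gamma^*)^{3/2})$.

Now take a point on either path. Its margin is $\mu=\gamma^*-O(1)$. With $\tau=t-p\mu$, the two margin constraints read $\tau\ge u^2$ and $uv\ge\delta\mu-\tau$. The norm bound gives

$$2p\mu\tau+v^2=O(\mu^{3/2}).$$

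Thus $\tau=O(\mu^{1/2})$, $u=O(\mu^{1/4})$ and $v=O(\mu^{3/4})$. Since $uv\ge\delta\mu/2$ eventually, the matching lower bounds on $|u|$ and $|v|$ follow. ∎

### E.2 Example 3

The origin is not optimal, and scaling up any nonzero $\theta$ lowers the loss $L$. So minimizers have the form $\rho u$ with $\|u\|=1$. Put

$$s=\rho^2,\qquad A=e^{-a_1s},\qquad B=e^{-2a_2s},\qquad G=\frac{s\,a_2^2B^2}{4a_1A}.$$

Then

$$L(\rho u)=Ae^{a_1su_2^2}+Be^{-a_2su_1u_2}+e^{-a_3s(4+u_3^2)}.$$

Using $e^t\ge1+t$ and completing the square,

$$L(\rho u)-A-B\ge s\left(a_1Au_2^2-a_2Bu_1u_2\right)\ge-Gu_1^2.\tag{5}$$

Let $\epsilon=a_2B/(2a_1A)$. Since $2a_2>a_1$, we have $s\epsilon\to0$. At $u=(\sqrt{1-\epsilon^2},\epsilon,0)$,

$$L(\rho u)-A-B=(1+o(1))G-(2+o(1))G+e^{-4a_3s}.$$

Here $G\asymp se^{-(4a_2-a_1)s}$, and $4a_2-a_1\le3.25<3.8\le4a_3$. The right side is therefore $-(1+o(1))G$. By eq. (5), every minimizer satisfies $u_1^2\ge1-o(1)$. Since $L$ is even, both points $(\pm1,0,0)$ occur in the limit. ∎
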